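\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calT}{\mathcal T}
\newcommand{\calR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ul}{\underline u}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Slow convergence of policy iteration]{Slow convergence of policy iteration for a convex deterministic control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Finite differences, Hamilton-Jacobi-Bellman equations, lower bounds, policy iteration}

\begin{abstract}
We prove lower bounds for policy iteration (PI) in the semi-discrete viscosity scheme of Tang, Tran and Zhang, with mesh size $h$ and a strictly monotone stencil. The control problem is their one-dimensional test problem, which is strictly convex and has value function zero. From a suitable $h$-dependent initial policy, the error stays of order one for $h^{-1/4}$ steps, up to a logarithmic factor. There is also a single Lipschitz initial policy from which, along a sequence of meshes, the number of steps needed to reach accuracy $h$ is at least a positive power of $1/h$. Hence the prefactor in the known exponential convergence estimate cannot be made polynomial in $1/h$, even under convexity. For the same problem, the sup-norm ball around the optimal policy on which PI converges uniformly in $h$ has radius of exact order $\sqrt h$.
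\end{abstract}
\maketitle

\section{Introduction}

Policy iteration (PI), introduced by Howard \cite{Howard}, replaces a Bellman equation by a sequence of linear equations. It is a basic algorithm of optimal control and reinforcement learning, and it is a form of Newton's method \cite{PB}. It converges quadratically for linear quadratic problems when started from a stabilizing linear feedback \cite{Kleinman}. For uniformly parabolic equations with controlled drift, exponential rates were obtained in \cite{KSS,GTZ,GGKTZ}.

For deterministic problems in continuous time, the iterates may lack the regularity needed to define the next policy. Tang, Tran and Zhang \cite{TTZ} resolved this with centered differences and an artificial viscosity $Nh\Delta^h$. For a fixed horizon $T$, they proved \cite[Theorem 3.1]{TTZ} that the iterates $v_n^h$ and the solution $v^h$ of the scheme satisfy
\begin{equation}\label{TTZ}
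\sup_{t\in[0,T]}\int_{B_1}|v_n^h(t,x)-v^h(t,x)|^2\,dx\le Ce^{C/h}\,2^{-n}.
\end{equation}
This estimate becomes useful only after about $1/h$ steps. For discounted problems, Cho and Kim \cite{CK} showed that $O(h^{-1}|\log h|)$ steps suffice, and they proved local quadratic convergence with a constant of order $h^{-2}$. Computations look much better: the decay reported in \cite{KKCK} is almost independent of $h$. Lower bounds for PI are known for finite Markov decision processes \cite{SR,Fearnley,ZY}, where the difficulty is built into the transitions and rewards. Since the improvement step is local, one also expects slow convergence near a trajectory that is only locally optimal. Neither obstruction is present in a convex control problem.

In this paper we show that convexity does not remove the dependence on $h$. We consider
\begin{equation}\label{model}
\text{minimize }\int_t^T\tfrac12a(s)^2\,ds\quad\text{subject to }\dot x(s)=a(s)\in[-2,2],\quad x(t)=x\in\bbR,
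\end{equation}
the example used in \cite[Sections 6 and 7]{TTZ} to illustrate fast convergence. We assume $N>1$, so that the scheme is strictly monotone; the experiment in \cite{TTZ} has $N=2$. Our results concern the semi-discrete scheme.
\begin{itemize}
\item For each small $h$ there is a smooth initial policy from which the error stays of order one for $h^{-1/4}|\log h|^{-46}$ steps (Theorem \ref{T.main}).
\item Convergence is uniform in $h$ over initial policies of size at most $c\sqrt h$. It is not uniform over any ball whose radius is of larger order (Corollary \ref{C.radius}).
\item There are an absolute constant $\gamma>0$ and one Lipschitz initial policy, independent of $h$, such that along a sequence of meshes the sup-norm error is at least $h^{1-\gamma}$ for $h^{-\gamma}$ steps (Theorem \ref{T.lip}). So $e^{C/h}$ in \eqref{TTZ} cannot be replaced by any power of $1/h$, even with constants depending on the initial policy.
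\end{itemize}
We are not aware of an earlier polynomial lower bound for this scheme on a convex problem. We do not determine the optimal exponent in the first statement, which lies between $1/4$ and $1$.

The idea is that a bad policy creates obstacles for itself. Our initial policy sends trajectories along a chain of space-time regions, which we call beams. Motion is costly, so the value function is high at one end of each beam. The trajectories of the next beam bend around this end as if it were a state constraint. Subject to that constraint they are almost optimal, and PI hardly changes them. One step moves the obstacle by only about $h$. A beam therefore survives at least one step longer than its predecessor.

The main difficulty is to keep the disturbances near the obstacles from being amplified along the chain. We use a coupling of random walks in the manner of Doeblin, and an exponential substitution of Cole--Hopf type. The relevant scales are those of Brownian motion conditioned to avoid a parabola \cite{FS}, although no result on that process is needed.

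Section \ref{sc2} recalls the scheme and its probabilistic form. Section \ref{sc3} states the main lower bound and builds the initial policy, and Section \ref{sc4} completes the proof. Section \ref{sc5} treats a fixed Lipschitz policy. Section \ref{sc6} lists open questions.

\section{Setup and preliminary results}\label{sc2}

Fix $N>1$ and $T>0$. Positive constants $c,C$ depend only on $N$ and $T$. We write $\Pi_R$ for the projection onto $[-R,R]$, and
\[
D^h\varphi=\frac{\varphi(\cdot+h)-\varphi}{h},\quad
\nabla^h\varphi=\frac{\varphi(\cdot+h)-\varphi(\cdot-h)}{2h},\quad
\Delta^h\varphi=\frac{\varphi(\cdot+h)-2\varphi+\varphi(\cdot-h)}{h^2}.
\]

\subsection{The semi-discrete scheme}
Given a Lipschitz function $\alpha_0:[0,T]\times\bbR\to[-2,2]$, the scheme of \cite{TTZ} for \eqref{model} reads
\[
\partial_tv_n^h+\tfrac12\alpha_n^2+\alpha_n\nabla^hv_n^h=-Nh\Delta^hv_n^h,\qquad v_n^h(T,\cdot)=0,\qquad \alpha_{n+1}=-\Pi_2(\nabla^hv_n^h).
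\]
Here $v^h\equiv0$, so $v_n^h\ge0$ is itself the error. Set $u_n(t,x)=v_n^h(T-t,x)$ and $b_n(t,x)=-\alpha_n(T-t,x)$. With $\eps=Nh$ and $R=2$ we have
\begin{equation}\label{PI}
\calL^{b_n}u_n=\tfrac12b_n^2,\qquad b_{n+1}=\Pi_R(\nabla^hu_n),\qquad\text{where }\calL^b:=\partial_t+b\nabla^h-\eps\Delta^h.
\end{equation}
For $\mu,\lambda\in(0,1]$, the change of variables
\begin{equation}\label{scale}
t=t_0+\lambda\tilde t,\qquad x=x_0\pm\mu\lambda\tilde x,\qquad u=\mu^2\lambda\tilde u,\qquad b=\pm\mu\tilde b
\end{equation}
preserves \eqref{PI}, with new parameters $h/(\mu\lambda)$, $Nh/(\mu^2\lambda)$ and $2/\mu$. We denote these again by $h,\eps,R$. In all such variables $R\ge2$ and $Rh=2\eps/N$, so $h\le\eps$. Put $\nu:=(1-1/N)\eps$.

\subsection{Random walks}
We use the usual Markov chain form of a monotone scheme; see \cite{KKCK}. The \emph{walk} driven by $b$ from $z=(t,x)$ is $Z_s=(t-s,X_s)$, where $X_0=x$ and $X$ jumps by $\pm h$ at the rates
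\[
a_\pm=\frac{\eps}{h^2}\mp\frac{b(Z_s)}{2h}\ge\frac{\nu}{h^2}.
\]
For bounded stopping times $\sigma$, Dynkin's formula is
\[
\varphi(z)=\bbE\Big[\varphi(Z_\sigma)+\int_0^\sigma\calL^b\varphi(Z_s)\,ds\Big].
\]
We have $X_s=x-\int_0^sb(Z)+M_s$, where $M$ is a martingale with jumps of size $h$ and $\langle M\rangle_s=2\eps s$. Bernstein's inequality gives
\begin{equation}\label{bern}
\bbP\Big(\sup_{s\le S}|M_s|\ge a\Big)\le2\exp\Big(-\frac{a^2}{4\eps S+2ah}\Big).
\end{equation}
We also use the martingale central limit theorem \cite[Theorem 7.1.4]{EK}: martingales starting at $0$, with predictable variation $s$ and jumps tending uniformly to $0$, converge in law to Brownian motion.

The next lemma measures the progress made in one step.

\begin{lemma}\label{L.gain}
Let $w=u_n-u_{n+1}$ and $b=b_{n+1}$. Then $\calL^bw\ge0$ and $w\ge0$. Suppose that $\calL^{\hat b}\hat u\ge\frac12\hat b^2$ with $|\hat b|\le R$, and let $g$ differ from $u_n-\hat u$ by a constant. Then
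\[
\calL^b\big(w-\nu e^{g/\nu}\big)\ge0\qquad\text{wherever }g\le0.
\]
\end{lemma}

\begin{proof}
Since $b$ maximizes $a\nabla^hu_n-a^2/2$ over $|a|\le R$, for any $|\hat b|\le R$ we have
\[
\calL^bw=\calL^bu_n-\tfrac12b^2\ge\calL^{\hat b}u_n-\tfrac12\hat b^2+\tfrac12(b-\hat b)^2.
\]
The choice $\hat b=b_n$ gives the first two claims. For $\hat b$ as in the statement we get $\calL^bw\ge\calL^{\hat b}g+\frac12(b-\hat b)^2$. Let $\hat a_\pm$ be the rates for $\hat b$. We apply the inequality $e^x-1\ge(1+s)x-s^2$, valid for $s>-1$, with $1+s=\hat a_\pm/a_\pm$. This yields
\[
e^{-g/\nu}\calL^b(\nu e^{g/\nu})\le\calL^{\hat b}g+\nu\sum_\pm\frac{(\hat a_\pm-a_\pm)^2}{a_\pm}\le\calL^{\hat b}g+\tfrac12(b-\hat b)^2\le\calL^bw.
\]
The last claim follows because $\calL^bw\ge0$.
\end{proof}

\section{Construction of a slow initial policy}\label{sc3}

\subsection{The lower bound}

\begin{theorem}\label{T.main}
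Let $N>1$ and $T>0$. There are $c,\Lambda_0>0$ such that the following holds whenever $0<\mu\le1$ and $\Lambda:=\mu^2/h\ge\Lambda_0$. There exist a smooth policy $\alpha^\sharp$ with $|\alpha^\sharp|\le2\mu$ and an interval $I\subset(-1,1)$ of length $c\mu$ such that, for every initial policy with $\|\alpha_0-\alpha^\sharp\|_\infty\le\mu\Lambda^{-21}$,
\[
v_n^h(0,x)\ge c\mu^2\qquad\text{for all }x\in I\text{ and }0\le n\le\Lambda^{1/4}(\log\Lambda)^{-46}.
\]
\end{theorem}

The case $\mu=1$ is the first result in the introduction. Small $\mu$ gives the second.

\begin{corollary}\label{C.radius}
Let $N>1$ and $T>0$. If $\|\alpha_0\|_\infty^2\le2(N-1)h/T$, then $\|v_n^h\|_\infty\le2^{1-2^n}\|v_0^h\|_\infty$ for all $n$. On the other hand, there is $c>0$ such that, if $\mu_h/\sqrt h\to\infty$, then
\[
\liminf_{h\to0}\ \sup_{0<\|\alpha_0\|_\infty\le\mu_h}\frac{\|v_n^h\|_\infty}{\|v_0^h\|_\infty}\ge c\qquad\text{for every }n.
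\]
\end{corollary}

\begin{proof}
Let $m_n=\|u_n\|_\infty$, so that $m_0\le T\|\alpha_0\|_\infty^2/2$. The first claim is the usual local convergence of Newton's method. Indeed, Lemma \ref{L.gain} with $g=u_n-m_n$ gives
\[
u_{n+1}\le u_n-\nu e^{(u_n-m_n)/\nu}+\nu e^{-m_n/\nu}\le m_n^2/(2\nu),
\]
and $m_0\le\nu=(N-1)h$. The second claim is Theorem \ref{T.main} with $\mu=\min\{1,\mu_h/2\}$.
\end{proof}

\subsection{Frames and parameters}
Until the end of Section \ref{sc4}, $\Lambda$ is large. A quantity is \emph{negligible} if it is $O(\Lambda^{-m})$ for every $m$. Set
\[
K=\log\Lambda,\qquad n_*=\lfloor\Lambda^{1/4}K^{-46}\rfloor,\qquad \lambda_k=10^{-4}\min\{1,T\}\Big(2^{k-n_*}+\frac{n_*+k}{n_*^2}\Big).
\]
For $0\le k\le n_*$, the ratio $q_k=\lambda_{k+1}/\lambda_k$ lies in $[1+\frac1{2n_*},2]$. Define
\[
x_k=-50(-1)^k\mu\lambda_k,\qquad t_{k+1}-t_k=200(\lambda_k+\lambda_{k+1}),\qquad t_{n_*+1}=T.
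\]
Then $t_0\ge T/2$. \emph{Frame} $k$ is the coordinate system \eqref{scale} with origin $(t_k,x_k)$, scale $\lambda_k$ and sign $(-1)^k$. We work in one frame at a time, and drop the tildes and the index $k$. The coordinates $(t',x')$ of the next frame satisfy
\begin{equation}\label{next}
t=t_*+qt',\qquad x=x_*-qx',\qquad\text{where }x_*=50(1+q),\quad t_*=4x_*.
\end{equation}

In each frame let $\tau=\eps^{1/3}$. Then $\eps\ge\Lambda^{-1}$. Also $n_*^3\eps\le Cn_*^4/\Lambda$, so $n_*\tau\le K^{-61}$. This is where the exponent $1/4$ enters. We set
\[
j=h\lceil K^3\eps/h\rceil,\quad D=8n_*j,\quad L=K^{18}\tau,\quad \rho=K^{-37}\tau^2,\quad\kappa=\rho L,\quad r=K^{-38}\eps.
\]
Here $j$ bounds the displacement of an obstacle in one step, and $D$ bounds its total displacement. The integers $j/h$ and $D/h$ are the same in all frames. We will often use
\begin{equation}\label{param}
D\le K^{-57}\tau^2,\qquad D^2\le DL\le r/K,\qquad\kappa=K^{-19}\eps,\qquad\kappa^2/\eps=r,\qquad\rho\tau=Kr.
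\end{equation}
Negligible quantities are smaller than $r$.

By \eqref{bern} and a union bound over a time grid of mesh $\eps$, outside an event of negligible probability,
\begin{equation}\label{noise}
|M_s-M_{s'}|\le K\sqrt{\eps|s-s'|}+K^2\eps\qquad\text{for all }s,s'\le602.
\end{equation}
This gives the following \emph{crossing bound}. Let a process have martingale part $\pm M$. Suppose that while it lies in an interval $J$ of length at least $j/4$, its drift is at most $-c+g_s$, with $\int g^2\le2K^2\eps$. Then on \eqref{noise} it does not cross $J$ upwards, since
\[
\sup_{S\ge0}\big(-cS+3K\sqrt{\eps S}+K^2\eps\big)+2h\le CK^2\eps<j/4.
\]

\subsection{A reference solution}
Define
\[
y(t,x)=\tfrac12t^2-x,\qquad\theta(t,x)=\big(t-\sqrt{2y_+}\big)_+.
\]
If $0<x<t^2/2$, then $(t,x)$ lies on the tangent to the parabola $\{y=0\}$ at time $\theta$, and this tangent has slope $\theta$. A shift of $x$ by $O(\tau^2)$ changes $\theta$ by $O(\tau)$.

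Let $H(p)=\max_{|b|\le2}(bp-b^2/2)$ and $\eta(s)=\int_0^s\min\{s'_+/\eps,1\}\,ds'$. Let $\phi$ be the solution with linear growth of
\begin{equation}\label{phi}
\partial_t\phi+H(\nabla^h\phi)-\eps\Delta^h\phi=\Lambda^9\eta(-y),\qquad\phi(0,x)=\Lambda^9\eta(x).
\end{equation}
It is the value function when entering $\{y<0\}$ is heavily penalized.

\begin{lemma}\label{L.ref}
Let $p=D^h\phi$. The following hold for $0\le t\le602$.
\begin{enumerate}[(i)]
\item $p$ is nondecreasing in $x$, $0\le p\le C\Lambda^9$, and $|p(z)-p(z')|\le C\Lambda^{10}|z-z'|^{1/2}$. Moreover $0\le\phi\le C\Lambda^9e^{x/\sqrt\eps}$.
\item $p\ge\Lambda^5$ if $y\le-2\eps$, and $\phi\ge\Lambda^4$ if $y\le-4\eps$.
\item $p\ge\theta-3\tau$. If $y\ge K^2\eps$ and $\theta\le3/2$, then $p\le\theta+CK(\tau+\eps/y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a function $P$, let $\beta[P]$ be the mean of $H'=\Pi_2$ between $\frac12(P(x-h)+P(x))$ and $\frac12(P(x)+P(x+h))$. Then
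\[
\mathcal N[p]:=\partial_tp+\beta[p]\nabla^hp-\eps\Delta^hp=F:=\Lambda^9D^h[\eta(-y)],\qquad p(0,\cdot)=F(0,\cdot).
\]
The middle term is a difference quotient of $H$. Since $|H'|\le2$ and $h\le\eps$, the expression $\mathcal N[P](x)$ is nonincreasing in $P(x\pm h)$, and the comparison principle holds. The source $F$ is nondecreasing and $\Lambda^{10}$-Lipschitz in $x$. It vanishes for $y\ge h$ and equals $\Lambda^9$ for $y\le-\eps$.

(i) The bounds on $p$ and its monotonicity follow by comparison. Adding a positive constant to a nondecreasing $P$ does not decrease $\mathcal N[P]$. Hence $p(t,x+a)\le p(t,x)+(1+t)\Lambda^{10}a$ for $a>0$. Dynkin's formula with drift $\beta[p]$ then gives the H\"older bound in time. Finally, $0$ is a subsolution of \eqref{phi}, and $\Lambda^9(1+t)e^{2t+x/\sqrt\eps}$ is a supersolution.

(ii) Take $P=\Lambda^5\chi(-y/\eps)$, where $\chi$ increases smoothly from $0$ to $1$ on $[1,2]$. Then $\mathcal N[P]\le C\Lambda^6$ everywhere, and $\mathcal N[P]\le0$ where $P=0$. So $p\ge P$. Summation in $x$ gives the bound on $\phi$.

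(iii) On $\{y\ge-3\eps\}$ let $P=t-\sqrt{2(y+\tau^2)}-\tau$. It is increasing and convex in $x$, and $P_t=-(P+\tau)P_x$. Since $h\le\tau^3$, at points with $y>-2\eps$ and $P\ge0$ we have
\[
\beta[P]\le P(x+h)\le P+C\tau^2,\qquad\nabla^hP\le(1+C\tau^2)P_x.
\]
Thus $\mathcal N[P]\le(-\tau+C\tau^2)P_x\le0$ there, and $P_+$ is a subsolution in $\{y>-2\eps\}$. By (ii) and comparison, $p\ge P_+$. This and (ii) prove the lower bound.

For the upper bound, let $a\ge0$ and $0<\delta\le1/4$ with $a+\delta\le2$, and put
\[
\zeta=at-\tfrac12a^2-x=y-\tfrac12(t-a)^2,\qquad P=a+\delta+\Lambda^{18}e^{-\delta\zeta/(4\eps)}.
\]
If $\zeta\le h$, then $P\ge p$ by (i). If $\zeta>h$, then $F=0$, while
\[
P_t=-aP_x,\qquad\beta[P]\nabla^hP\ge(a+\delta)P_x,\qquad\eps\Delta^hP\le\tfrac12\delta P_x.
\]
Hence $p\le P$. At a given point choose $a=\min\{t,\theta+\tau\}$, so that $\zeta\ge\min\{y,\tau^2/2\}$ there. The choice $\delta=80K\eps/\zeta$ gives the claim.
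\end{proof}

\subsection{The beams}
Let $\xi(t)=t/4$ on $[1,t_*]$, and $\xi(t)=x_*-(t-t_*)^2/(2q)$ on $[t_*,t_*+q]$. For $-1\le n\le n_*+1$, the beam at step $n$ is
\[
\Omega_n=\{0\le t\le1,\ y\ge-h\}\cup\{1<t\le t_*+q,\ x\le\xi(t)+\tfrac12D-(n+1)j\}.
\]
Its \emph{wall} is $\Sigma=\{0\le t\le1,\ -h\le y\le0\}$. By \eqref{next}, for $t\ge t_*$ we have $x-\xi(t)=qy(t',x')$. Consequently,
\begin{equation}\label{wall}
\text{the wall of the next frame lies in }\Omega_{n_*+1}\cap\{x\ge x_*-2\}.
\end{equation}
On $\Omega_{-1}$ we have $\theta\le1$, and $y\ge1/5$ if $t>1$. Also $\theta(t,t/4)=t-\sqrt{t^2-t/2}>1/4$, and $\theta\ge x/t$ when $t>0$ and $y\ge0$. Therefore
\begin{equation}\label{trans}
\theta(t,x)-\xi'(t)\ge c\qquad\text{if }1\le t\le t_*+q\text{ and }|x-\xi(t)|\le D.
\end{equation}

For $0\le n\le n_*+1$ put $d_n=D+nj\le2D$ and
\[
\ul(t,x)=\phi(t,x-D),\qquad\bar u_n(t,x)=\phi(t,x+d_n),\qquad\ell_n=\bar u_n-\ul-(D+d_n)\theta.
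\]
By Lemma \ref{L.ref}, on $\Omega_{-1}$ we have $0\le\nabla^h\ul\le5/4$, and
\begin{equation}\label{slope}
|\nabla^h\ul-\theta|\le CK\tau\qquad\text{if }y\ge\tau^2.
\end{equation}
Summing $p$ from $x\approx-K^2\sqrt\eps$, where $\phi$ is negligible, we get $\ul\le1$ on $\Sigma$ and $\ul\le C$ on $\Omega_{-1}$. The penalty for $\ul$ vanishes on $\Omega_{-1}$. Hence $e_n:=u_n-\ul$ satisfies
\begin{equation}\label{en}
\calL^{b_n}e_n=\tfrac12(b_n-\nabla^h\ul)^2\qquad\text{on }\Omega_{-1}.
\end{equation}

We can write $\ell_n(t,x)=h\sum_{x'}(p(t,x')-\theta(t,x))$, where $x'$ runs over $(x+h\bbZ)\cap[x-D,x+d_n)$. So Lemma \ref{L.ref} and \eqref{param} give, on $\Omega_{-1}$,
\begin{equation}\label{ell}
\begin{aligned}
&\ell_n\ge-r,\qquad\ell_{n'}\ge\ell_n-r\ \text{ for }n'\ge n,\qquad\ell_n\le r\ \text{ if }y\ge\tau^2,\\
&\ell_n\le CK^2\eps\ \text{ if }y\ge d_n+j/2,\qquad\ell_{n+1}\ge\Lambda^3\ \text{ if }y<d_n+j/2.
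\end{aligned}
\end{equation}
The fourth bound uses $h\sum_{x'}1/y(t,x')\le C\log(CD/j)\le CK$.

\subsection{The initial policy}
Let $\calR_k$ be the set $\Omega_{-1}\cap\{t>0,\ y>D/2\}$ of frame $k$. Only consecutive sets overlap in time, and they are disjoint because $x-\xi(t)=qy(t',x')$. Define $b^\circ=\Pi_2(\nabla^h\bar u_0)$ on $\calR_k$, in the units of frame $k$, for $0\le k\le n_*$. Set $b^\circ=0$ elsewhere.

In the original variables, mollify $\mu^{-1}b^\circ(t,\mu x)$ at scale $\Lambda^{-70}$. Multiply it by a smooth cutoff that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$, and call the result $B$. The cutoff makes a negligible change, by the monotonicity of $p$ and the decay of $\phi$. We set
\[
b^\sharp(t,x)=\mu B(t,x/\mu),\qquad\alpha^\sharp(t,x)=-b^\sharp(T-t,x).
\]
Then $|B|\le2$, $B=0$ for $t\le T/4$, and the derivatives of $B$ of order $m$ are $O(\Lambda^{70m})$.

Let $\alpha_0$ be as in Theorem \ref{T.main}. In every frame $|b_0|\le3$, and hence $0\le u_n\le u_0\le\Lambda$. In the last frame the iterates are considered only for $t\le t_*$. Suppose that a walk runs for a time at most $602$ and keeps a distance $\eps$ from the lateral boundaries of the sets $\calR_k$. It spends time $O(\Lambda^{-69})$ near their horizontal boundaries. So Lemma \ref{L.ref}(i) gives
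\begin{equation}\label{close}
\int|b_0-b^\circ|(Z_s)\,ds\le\Lambda^{-20}.
\end{equation}

\begin{lemma}\label{L.init}
In every frame, $u_0\le\bar u_0+r$ on $\Omega_0$. Consequently, for all $n$, on $\Omega_0$,
\begin{equation}\label{glob}
e_n\le\ell_0+2D\theta+r,\qquad\text{and}\qquad e_n\le3D\ \text{ if }y\ge d_0+j/2.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{L.ref}(ii), we need only consider $z\in\Omega_0$ with $y\ge D-4\eps$. Run the walk driven by $b_0$ from $z$ in frame $k$. Where $D/2<y\le D-2\eps$ we have $b^\circ=2$, so $y(Z_s)$ has drift at least $1$, up to the error \eqref{close}. By \eqref{trans} and Lemma \ref{L.ref}(iii), $X-\xi$ has drift at most $-c$ near the right boundary of $\calR_k$, up to the same error. We apply the crossing bound to both. Outside a negligible event, the walk satisfies $y\ge D-j$, and $X\le\xi+(D-j)/2$ when $t>1$, until it reaches $t=0$. As long as this holds,
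\begin{equation}\label{approx}
\calL^{b_0}(\bar u_0-u_0)\ge-C\Lambda^9|b_0-b^\circ|.
\end{equation}
Hence $u_0(z)-\bar u_0(z)$ is at most $C\Lambda^{-11}$ plus the expected value of $u_0$ at the arrival point on $\{t=0\}$.

If $k=0$, that value is $O(\Lambda^{-20})$. If $k\ge1$, pass to frame $k-1$, where the arrival point has $t=t_*$ and $x\ge x_*+D-j$. We have $b^\circ=0$ on $\{1<t\le t_*,\ x>t/4+D/2\}$. By the crossing bound and \eqref{noise}, outside a negligible event the walk stays in this set until $t=1$. It pays $O(\Lambda^{-20})$ and arrives at some $x\ge x_*-CK\sqrt\eps$.

If $k=1$, the walk then meets no other beam, again outside a negligible event. If $k\ge2$, it is now in the set $\Omega_0$ of frame $k-2$, at a position
\[
x\le50(1-q_{k-2}q_{k-1})+CK\sqrt\eps\le-\tau.
\]
There $\bar u_0$ is negligible by Lemma \ref{L.ref}(i). So $\sup_{\Omega_0}(u_0-\bar u_0)_+$ grows by at most $C\Lambda^{-11}$ from frame $k-2$ to frame $k$. Since $Cn_*\Lambda^{-11}\le r$, the first claim follows. Then \eqref{glob} follows from $u_n\le u_0$ and \eqref{ell}.
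\end{proof}

\section{Analysis of the iteration}\label{sc4}

Let $\calT=\Sigma\cup\{t=0\}$. For the walk driven by $b_n$ from $z\in\Omega_n$, call a stopping time $\sigma$ \emph{admissible} if $Z_s\in\Omega_n$ for $s\le\sigma$ and $Z_s\notin\calT$ for $s<\sigma$. Define
\[
A_s=\frac12\int_0^s(b_n-\nabla^h\ul)^2(Z),\qquad\calA_\sigma=A_\sigma+(e_n\one_\calT)(Z_\sigma),\qquad\omega_\sigma=\sup_{s\le\sigma}|\theta(Z_s)-\theta(z)|.
\]
By \eqref{en},
\begin{equation}\label{rep}
\bbE\calA_\sigma=e_n(z)-\bbE(e_n\one_{\calT^c})(Z_\sigma).
\end{equation}
We will propagate the following property, which says that $b_n$ is nearly optimal among policies that avoid the wall.
\begin{itemize}
\item[$(\mathrm P_n)$] For all $z\in\Omega_n$ with $y\ge d_n+j/2$ and all admissible $\sigma$,
\[
\bbE\calA_\sigma\le\ell_n(z)+C_1r+12\rho\,\bbE(\omega_\sigma-L)_+.
\]
\end{itemize}
The constant $C_1$ is the larger of those produced in Lemmas \ref{L.P0} and \ref{L.step}. It does not depend on $n$ or $k$.

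\begin{lemma}\label{L.P0}
$(\mathrm P_0)$ holds in every frame.
\end{lemma}

\begin{proof}
Let $w=\bar u_0-u_0$, so that $-r\le w\le C\Lambda^9$ on $\Omega_0$. By the proof of Lemma \ref{L.init}, the walk reaches $\Sigma$ with negligible probability, and \eqref{approx} gives $w(z)\ge\bbE w(Z_\sigma)-r$. Insert $e_0=\ell_0+2D\theta-w$ in \eqref{rep}. Since $\ell_0\ge-r$, and $\theta=0$ at $t=0$, we get
\[
\bbE\calA_\sigma\le\ell_0(z)+2D\,\bbE\omega_\sigma+Cr.
\]
Finally, $2D\omega_\sigma\le r+\rho(\omega_\sigma-L)_+$ by \eqref{param}.
\end{proof}

\subsection{Motion inside a beam}
Let $\psi=t-\theta=\min\{t,\sqrt{2y_+}\}$ and $L_0=K^3\tau$. The next lemma says that a walk with small $A$ follows its tangent line to the parabola, and then stays near the parabola.

\begin{lemma}\label{L.path}
On the event \eqref{noise}, as long as the walk stays in $\Omega_0$, for $s'\le s$,
\[
\big|\psi(Z_s)-\big(\psi(Z_{s'})-(s-s')\big)_+\big|\le L_0\big(1+(A_s-A_{s'})/\eps\big).
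\]
In particular, if $z=(t,x)$, then $|\theta(Z_s)-\min\{\theta(z),t-s\}|\le L_0(1+A_s/\eps)$.
\end{lemma}

\begin{proof}
Let $\beta=K\tau+(A_s-A_{s'})^{1/3}$ and $Y=y(Z)$. Then $dY=(b_n-t)\,ds-dM$, where $t$ is the current time coordinate. We write this as
\[
dY=-\min\{t,\sqrt{2Y_+}\}\,ds+d\zeta.
\]
On a subinterval of $[s',s]$ of length $S$ on which $Y\ge\tau^2$, \eqref{slope} and \eqref{noise} bound the oscillation of $\zeta$ by
\[
CK\tau S+\sqrt{2\beta^3S}+K\sqrt{\eps S}+K^2\eps\le C\beta(S+\beta).
\]
The drift is nonincreasing in $Y$. So $Y$ differs by at most this amount from the solution $\bar Y$ with $\zeta=0$ and the same initial value. Along $\bar Y$, the function $\psi$ decreases at unit speed.

Start at a moment when $\psi=\psi_0\ge C_0\beta$, with $C_0$ large, and run for time $\psi_0/2$. Then $\bar Y\ge\psi_0^2/8$ and $|Y-\bar Y|\le C\beta\psi_0$. Hence $Y$ does stay above $\tau^2$, and $\psi$ follows its unperturbed value up to $C\beta$. In particular $\psi$ ends below $3\psi_0/4$.

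After at most $CK$ such steps we have $\psi<C_0\beta$, with accumulated error at most $CK\beta$. If $\psi$ later returns to $C_0\beta$, the same step applies, so $\psi\le C\beta$ from then on. It remains to note that $CK\beta\le L_0(1+(A_s-A_{s'})/\eps)$.
\end{proof}

Let $E_n=\{t>1,\ x\ge\xi(t)+D/2-(n+1)j-h\}$. A walk cannot leave $\Omega_n$ without first meeting $\calT\cup E_n$.

\begin{lemma}\label{L.leak}
Assume $(\mathrm P_n)$, with $n\le n_*$. From any point of $\Omega_{n+1}$, the walk driven by $b_n$ meets $E_n$ with negligible probability. Moreover $u_n\ge10$ on $\Omega_{n+1}\cap\{x\ge x_*-2\}$.
\end{lemma}

\begin{proof}
Start anywhere in $\Omega_n\cap\{t>1\}$, and let $\sigma$ be the hitting time of $\{t=1\}\cup E_n$. On \eqref{noise}, Lemma \ref{L.path} gives $(\omega_\sigma-L)_+\le L_0A_\sigma/\eps$, and $\omega_\sigma\le1$ always. So $(\mathrm P_n)$ yields $\bbE A_\sigma\le Cr+12K^{-34}\bbE A_\sigma$, and thus $\bbE A_\sigma\le\eps$.

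This holds for every starting point. As in Khasminskii's lemma, the strong Markov property gives $\bbP(A_\sigma>2i\eps)\le2^{-i}$ for integers $i\ge1$. Hence $A_\sigma\le K^2\eps$ outside a negligible event. The first claim now follows from the crossing bound for $X-\xi$, using \eqref{trans} and \eqref{slope}.

If the walk starts in $\Omega_{n+1}$ with $x\ge x_*-2$, it therefore reaches $\{x\le1\}$ within time $4x_*+1$, outside a negligible event. By \eqref{noise} and the Cauchy--Schwarz inequality, its cost $\frac12\int b_n^2$ is then at least $(x_*-4)^2/(8x_*+2)\ge11$.
\end{proof}

\subsection{An oscillation estimate}
From now on we fix a lattice $x_0+h\bbZ$ and consider only points on it. For $\vartheta\in[0,1]$, let $z^\vartheta$ be the point with $t=\vartheta$ and $y\in[\tau^2,\tau^2+h)$. Then $\vartheta-2\tau\le\theta(z^\vartheta)\le\vartheta$ and $|\ell_n(z^\vartheta)|\le r$.

\begin{lemma}\label{L.osc}
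Assume $(\mathrm P_n)$, with $n\le n_*$, and assume $e_n\ge1$ on $\Sigma$. Then $e_n\ge-r$ on $\Omega_{n+1}$, and
\begin{equation}\label{osc}
e_n(z)-e_n(z')\le\ell_{n+1}(z)+\kappa+\rho|\theta(z)-\theta(z')|\qquad\text{for }z,z'\in\Omega_{n+1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $e=e_n$. Start a walk at $z\in\Omega_{n+1}$, and let $\sigma^*$ be the hitting time of $\calT\cup E_n$. Up to $\sigma^*$, the process $e(Z_s)$ is a supermartingale with values in $[-C,\Lambda]$. Also $e\ge0$ on $\calT$, since $\ul=0$ at $t=0$. By optional stopping and Lemma \ref{L.leak},
\begin{equation}\label{neg}
\bbE\,e(Z_\sigma)_-\le r\ \text{ for all stopping times }\sigma\le\sigma^*,\qquad\bbP(Z_{\sigma^*}\in\Sigma)\le e(z)+r.
\end{equation}
Taking $\sigma=0$ gives the first claim. The main part of the proof is the local estimate
\begin{equation}\label{loc}
e(z)-e(z')\le\ell_n(z)+CK^{-22}|\ell_n(z)|+Cr,
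\end{equation}
for $y(z)\ge d_n+j/2$ and $|\theta(z)-\theta(z')|\le3\tau$. By \eqref{ell} and \eqref{glob}, we may assume $e(z')\le e(z)\le3D$.

\smallskip
\emph{Step 1. Coupling.} Run independent walks $Z,Z'$ from $z,z'$, synchronized by their time coordinate. Stop both at the largest time coordinate $t^\dagger$ at which they coincide or one of them is in $\calT\cup E_n$. A walk that has not yet started is stopped at its starting point. Call the resulting times $\sigma$ and $\sigma'$. Conditionally on either walk, the other is stopped at an admissible time. Hence
\[
e(z)-e(z')=\bbE\calA_\sigma-\bbE A'_{\sigma'}+\bbE\big[(e\one_{\calT^c})(Z_\sigma)-e(Z'_{\sigma'})\big].
\]
If the walks meet, or if $Z_\sigma\in\calT$, the bracket is at most $e(Z'_{\sigma'})_-$. Visits to $E_n$ contribute a negligible amount. In the remaining case $Z'$ has reached $\Sigma$. By \eqref{neg}, the event that $Z'$ reaches $\Sigma$ before $E_n$ has probability at most $4D$, and $\bbE[e(Z_\sigma)_+\mid Z']\le4D$. So this case contributes at most $16D^2\le r$. Thus
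\begin{equation}\label{diff}
e(z)-e(z')\le\bbE\calA_\sigma-\bbE A'_{\sigma'}+Cr.
\end{equation}

\smallskip
\emph{Step 2. The walks stop soon.} Let $\bar A=A_\sigma+A'_{\sigma'}$ and $L_1=K^{15}\tau$. We claim that, outside a negligible event,
\begin{equation}\label{meet}
\omega_\sigma\le CL_1(1+\bar A/\eps).
\end{equation}
Put $t^i=\min\{\theta(z),\theta(z')\}-iL_1$, and call $[t^{i+1},t^i]$ block $i$. The half of a block that is traversed last contains at least $K^2$ disjoint intervals of length $S=L_0^4/\eps=K^{12}\tau$. Over each of them $M-M'$ has predictable variation $4\eps S$, and its jumps are at most $K^{-6}\sqrt{\eps S}$. By the central limit theorem, its increment is below $-5\sqrt{\eps S}$ with conditional probability at least $c$. The same holds for increments above $5\sqrt{\eps S}$. We discard a negligible event, so that both kinds of increment occur in the last half of every block contained in $[0,1]$, and both walks satisfy \eqref{noise}.

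Consider the blocks with $t^{i+1}\ge t^\dagger+L_1$. Let $\psi_i$ be the larger of the two values of $\psi$ at time $t^i$. Let $A^{(i)}$ be the increase of $A+A'$ in block $i$. Lemma \ref{L.path} gives
\[
\psi_0\le L_0(1+\bar A/\eps),\qquad\psi_{i+1}\le(\psi_i-L_1)_++L_0(1+A^{(i)}/\eps).
\]

Suppose that $\psi_i\le L_1/2$ and $A^{(i)}\le\eps$. In the last half of the block both walks then have $\psi\le2L_0<t$, so $0<y\le2L_0^2$. Their distance is therefore at most $2L_0^2=2\sqrt{\eps S}$. They cannot change order without meeting, so assume $X>X'$. Since $\nabla^h\ul$ is nondecreasing in $x$, the drift adds at most $2\sqrt{SA^{(i)}}\le2\sqrt{\eps S}$ to $X-X'$ over an interval of length $S$. A martingale increment below $-5\sqrt{\eps S}$ then makes $X-X'$ negative, which is a contradiction.

So in each of these blocks $\psi_i>L_1/2$ or $A^{(i)}>\eps$. In both cases
\[
\psi_{i+1}\le\psi_i-L_1/4+L_1A^{(i)}/\eps.
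\]
Summing over $i$ gives $t^0-t^\dagger\le CL_1(1+\bar A/\eps)$. Now \eqref{meet} follows from Lemma \ref{L.path}.

\smallskip
\emph{Step 3. Conclusion.} We have $CL_1\le L$ and $\rho L_1/\eps=K^{-22}$. So $(\mathrm P_n)$, \eqref{meet} and $A_\sigma\le\calA_\sigma$ give
\[
\bbE\calA_\sigma\le\ell_n(z)+Cr+\delta\,(\bbE\calA_\sigma+\bbE A'_{\sigma'}),\qquad\delta=CK^{-22}\le\tfrac12.
\]
Hence $(1-\delta)(\bbE\calA_\sigma-\bbE A'_{\sigma'})\le\ell_n(z)+Cr$. With \eqref{diff} this proves \eqref{loc}.

If $y(z)<d_n+j/2$, then \eqref{osc} holds because $\ell_{n+1}(z)\ge\Lambda^3$. Otherwise apply \eqref{loc} along the chain $z,z^{\theta(z)},\dots,z^{\theta(z')},z'$, in which the superscript changes by at most $\tau$ at each link. Using \eqref{ell}, we obtain
\[
e(z)-e(z')\le\ell_{n+1}(z)+CK^{-20}\eps+Cr\big(1+|\theta(z)-\theta(z')|/\tau\big).
\]
By \eqref{param} this implies \eqref{osc}.
\end{proof}

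\subsection{One step of PI}
Passing from $(\mathrm P_n)$ to \eqref{osc} enlarged the error from $r$ to $\kappa$. The improvement step reduces it to $\kappa^2/\eps=r$ again, so errors do not accumulate.

\begin{lemma}\label{L.step}
Let $n<n_*$. Assume \eqref{osc}, $e_n\ge-r$ on $\Omega_{n+1}$, and $e_n\ge1$ on $\Sigma$. Then $(\mathrm P_{n+1})$ holds.
\end{lemma}

\begin{proof}
Take $z$ and $\sigma$ as in $(\mathrm P_{n+1})$, and let $w=u_n-u_{n+1}\ge0$. For the walk driven by $b_{n+1}$, both $w$ and $e_n=e_{n+1}+w$ are supermartingales. In particular $\bbP(Z_\sigma\in\Sigma)\le e_n(z)+r\le4D$. By \eqref{rep},
\begin{equation}\label{start}
\bbE\calA_\sigma\le e_n(z)-\bbE(e_n\one_{\calT^c})(Z_\sigma)-\big(w(z)-\bbE w(Z_\sigma)\big).
\end{equation}
If $\theta(z)\le2L$, the right side is at most $e_n(z)+r\le\ell_{n+1}(z)+4r$, by \eqref{glob} and \eqref{ell}. So assume $\theta(z)>2L$.

Let $\mathcal W=\Omega_{n+1}\cap\{|\theta-\theta(z)|\le3L\}$ and $m=\inf_{\mathcal W}e_n$. By \eqref{glob}, $m\le e_n(z^{\theta(z)})\le2r+2D\theta(z)$. Define
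\[
g=u_n-\bar u_{n+1}+(D+d_{n+1})\theta(z)-m-8\kappa.
\]
On $\mathcal W$ it differs from $e_n-m-\ell_{n+1}-8\kappa$ by at most $9DL\le r$, and at $z$ the two agree. By \eqref{osc}, $e_n-m\le\ell_{n+1}+7\kappa$ on $\mathcal W$. Hence
\begin{equation}\label{g}
g\le\min\{0,\ e_n-m-8\kappa+2r\}\qquad\text{on }\mathcal W.
\end{equation}

Let $\sigma_1$ be the smaller of $\sigma$ and the first time that $|\theta(Z_s)-\theta(z)|>2L$. The walk stays in $\mathcal W$ up to $\sigma_1$. Lemma \ref{L.gain}, with $\hat u=\bar u_{n+1}$ and $\hat b=\Pi_2(\nabla^h\hat u)$, gives
\[
w(z)-\bbE w(Z_\sigma)\ge w(z)-\bbE w(Z_{\sigma_1})\ge\nu+g(z)-\nu\,\bbE e^{g(Z_{\sigma_1})/\nu}.
\]
Inserting this in \eqref{start}, we get $\bbE\calA_\sigma\le\ell_{n+1}(z)+\bbE\,\Xi$, where
\[
\Xi=8\kappa-\nu+\nu e^{g(Z_{\sigma_1})/\nu}+m-(e_n\one_{\calT^c})(Z_\sigma).
\]
There are three cases.

If $Z_\sigma\in\Sigma$, then $\Xi\le8\kappa+m\le4D$. This case contributes at most $16D^2\le r$.

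If $Z_\sigma\notin\Sigma$ and $\omega_\sigma\le2L$, then $\sigma_1=\sigma$. Also $\theta(Z_\sigma)>0$, so $Z_\sigma\notin\calT$. By \eqref{g}, $\nu e^{g/\nu}\le\nu e^{-8\kappa/\nu}+e_n-m+2r$ at $Z_\sigma$. Therefore
\[
\Xi\le8\kappa-\nu+\nu e^{-8\kappa/\nu}+2r\le32\kappa^2/\nu+2r\le Cr.
\]

Finally, let $Z_\sigma\notin\Sigma$ and $\omega_\sigma>2L$. Then $m-(e_n\one_{\calT^c})(Z_\sigma)\le2\kappa+\rho\omega_\sigma$. For $Z_\sigma\notin\calT$, this follows from \eqref{osc} applied to $z^{\theta(z)}$ and $Z_\sigma$. If $Z_\sigma$ lies on $\{t=0\}$, it follows from the bound on $m$ and $\theta(z)\le\omega_\sigma$. Hence $\Xi\le10\kappa+\rho\omega_\sigma\le12\rho(\omega_\sigma-L)$.

The three cases together give $(\mathrm P_{n+1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.main}]
We show by induction on $n\le n_*$ that $(\mathrm P_n)$ holds in all frames $k\ge n$. The case $n=0$ is Lemma \ref{L.P0}. Assume the claim for some $n<n_*$, and let $k\ge n+1$. Lemma \ref{L.leak} in frame $k-1$ and \eqref{wall} show that, in frame $k$, $u_n\ge10/q_{k-1}\ge5$ on $\Sigma$. Since $\ul\le1$ there, $e_n\ge1$ on $\Sigma$. Lemmas \ref{L.osc} and \ref{L.step}, applied on each lattice, give $(\mathrm P_{n+1})$ in frame $k$.

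In the last frame, Lemma \ref{L.leak} now gives $u_{n_*}(t_*,x)\ge10$ for $x\in[x_*-2,x_*]$. In the original variables, $v_{n_*}^h(0,\cdot)\ge10\lambda_{n_*}\mu^2$ on an interval of length $2\lambda_{n_*}\mu$ in $(-1,1)$. Since $\lambda_{n_*}\ge c$ and $v_n^h$ is nonincreasing in $n$, the theorem follows.
\end{proof}

\section{Extension: a fixed Lipschitz initial policy}\label{sc5}

The policies $\alpha^\sharp$ are not Lipschitz uniformly in $h$. When $\mu$ is small, however, a close approximation of $\alpha^\sharp$ can be produced by one step of PI from a uniformly Lipschitz policy. That policy oscillates rapidly in time, so it barely moves the state but has a prescribed average cost.

\begin{theorem}\label{T.lip}
There is an absolute constant $\gamma>0$ with the following property. For every $N>1$ and $T>0$ there exist a Lipschitz policy $\alpha_0$ and a sequence $h_i\to0$ such that, for each $h=h_i$ and all $n\le h^{-\gamma}$,
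\[
v_n^h(t,\cdot)\ge h^{1-\gamma}\quad\text{on an interval of length $\sqrt h$ in $(-1,1)$, for some }t\in[0,T].
\]
In particular, if \eqref{TTZ} holds for this $\alpha_0$ with $Ce^{C/h}$ replaced by $P(h)$, then $P(h_i)\ge\exp(\frac12h_i^{-\gamma})$ for large $i$.
\end{theorem}

\begin{proof}
We use the unscaled variables of \eqref{PI}.

\emph{Step 1. One mesh.} Let $\Lambda=h^{-5\gamma}$, $\mu=(h\Lambda)^{1/2}$ and $\delta=\mu^{3/4}$. We write $f\lesssim g$ if $|f|\le\Lambda^{m}g$ for small $h$, where $m$ is an absolute constant independent of $\gamma$. With $b^\sharp$ from Section \ref{sc3}, set
\[
U(t,x)=\int_{-\infty}^xb^\sharp(t,x')\,dx',\qquad G=\partial_tU-Nh\Delta^hU.
\]
Both vanish near $t=0$. For bounded orders $i,l$, the derivatives $\partial_t^i\partial_x^l$ of $U$ and $G$ are $\lesssim\mu^{2-l}$. Define
\[
b=\sqrt{\delta^2+4G}\,\sin\frac t{2\delta},\qquad\text{so that}\qquad\frac{b^2}2=\Big(\frac{\delta^2}4+G\Big)\Big(1-\cos\frac t\delta\Big).
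\]
If $\gamma$ is small, then for small $h$ this is well defined, $|b|\le2\delta$, $b_x\lesssim\mu^{1/4}$, and $|b_t|\le\frac12+o(1)$. So $b$ is $1$-Lipschitz.

Let $u$ solve $\calL^bu=b^2/2$ with $u(0,\cdot)=0$. We compare it with
\[
W=U+\frac{\delta^2}4\Big(t-\delta\sin\frac t\delta\Big)+W_1,\qquad W_1=-\delta G\sin\frac t\delta-2\delta^2\Big(1-\cos\frac t{2\delta}\Big)\nabla^hU.
\]
Then $W(0,\cdot)=0$ and $\nabla^hW_1\lesssim\mu^{3/2}$. A direct computation gives
\begin{align*}
\calL^bW-\frac{b^2}2={}&\Big(b-\delta\sin\frac t{2\delta}\Big)\nabla^hU+b\nabla^hW_1\\
&-\delta\sin\frac t\delta\,(\partial_t-Nh\Delta^h)G-2\delta^2\Big(1-\cos\frac t{2\delta}\Big)\nabla^hG.
\end{align*}
The right side is $\lesssim\mu^{9/4}$, and its $x$-derivative is $\lesssim\mu^{5/4}$. Differentiate the equation for $u-W$ in $x$. The additional term $b_x\nabla^h(u-W)$ is bounded by $\|(u-W)_x(t,\cdot)\|_\infty$. The comparison principle and Gronwall's inequality give $(u-W)_x\lesssim\mu^{5/4}$. Since $\nabla^hU-b^\sharp\lesssim h$, we conclude that
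\[
\Pi_2(\nabla^hu)-b^\sharp\lesssim\mu^{5/4}.
\]

We fix $\gamma$ so small that this difference is at most $\mu\Lambda^{-21}$ for small $h$. Theorem \ref{T.main} then applies to the policy that follows $b$. Note that $h^{-\gamma}=\Lambda^{1/5}$ and $\mu^2=h^{1-5\gamma}$. So for small $h$, PI started from $b$ satisfies $u_n(T,\cdot)\ge2h^{1-\gamma}$ on an interval of length $\sqrt h$, for all $n\le h^{-\gamma}$.

\smallskip
\emph{Step 2. A sequence of meshes.} For $i\ge1$ let $T_i=4^{-i}T$. Let $b^{(i)}$ be the policy of Step 1 for the horizon $T_i$ and a mesh $h_i$, small enough that $\|b^{(i)}\|_\infty\le\min\{1,T_i\}$. Set $b_0(t,\cdot)=b^{(i)}(t-T_i,\cdot)$ on $[T_i,2T_i]$. Interpolate linearly to zero on $[2T_i,3T_i]$, and put $b_0=0$ at all other times. Since $b^{(i)}(0,\cdot)=0$, the function $b_0$ is Lipschitz.

The iterates at time $2T_i$ depend only on $b_0$ on $[0,2T_i]$. If $b_0$ vanished on $[0,T_i]$, they would be the iterates of Step 1. For fixed $h$ and $n$, the map $b_0\mapsto u_n$ is continuous in the sup norm, by comparison. Hence we may choose the meshes inductively, with $\sup_{l>i}\|b^{(l)}\|_\infty$ so small that, on the mesh $h_i$, the iterates with $n\le h_i^{-\gamma}$ change by at most $h_i^{1-\gamma}$. This proves the first claim with $t=T-2T_i$.

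The left side of \eqref{TTZ} is then at least $h_i^{5/2}$ for $n=\lfloor h_i^{-\gamma}\rfloor$, which gives the second claim.
\end{proof}

\section{Conclusion}\label{sc6}

We have shown that the strictly monotone semi-discrete scheme can need polynomially many steps of PI on a strictly convex problem with zero value function. For that problem, mesh-independent convergence over a sup-norm ball of initial policies holds at radius $c\sqrt h$ and fails at every larger order.

Three questions remain. First, the worst-case number of steps for \eqref{model} is at least $h^{-1/4+o(1)}$ by Theorem \ref{T.main} and is $O(h^{-1})$ by \cite[Theorem 3.1]{TTZ}, and we do not know the exact order. Our exponent comes from requiring the total displacement $D$ of a wall to be smaller than the width $\tau^2$ of the boundary layer along it. Second, the error in Theorem \ref{T.lip} is only $h^{1-\gamma}$. We do not know whether a fixed Lipschitz or smooth policy can keep it of order one for polynomially many steps. Third, we have not treated the borderline viscosity $N=1$ or the discrete space-time scheme of \cite{TTZ}.

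\end{document}
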